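\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\mathrel{\triangleleft}}
\DeclareMathOperator{\grad}{grad}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Hamilton--Jacobi equations for controlled gradient flows:\\ the maximal class of test functions}
\author{Claude}
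\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conforti, Kraaij and Tonon showed that viscosity sub- and supersolutions defined through cylindrical functions of the squared distance can, after regularization, be tested against functions containing Tataru's distance. Their theorem requires a geodesic space, an EVI gradient flow, weak compactness and weakly continuous data. We prove a transfer theorem that needs none of these. It holds for all bounded continuous data on any complete metric space whose energy is densely defined, lower semicontinuous and quadratically bounded from below. It states that a cylindrical subsolution can be tested against every regular pair that is itself a supersolution for single squared distances, and symmetrically. Regularity here means only semicontinuity and one-sided bounds. In a length space with an EVI flow, this is the largest possible class of regular pairs, and the quadratic, cylindrical, Tataru and maximal notions of solution coincide. The comparison principle follows with no gradient flow at all. For energies bounded from below, the equation with quadratic test functions is well posed for all discount rates and all bounded continuous data exactly when the energy is approximately $\kappa$-convex.
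\end{abstract}

\tableofcontents

\section{Introduction}

This paper determines which test functions may be used in the Hamilton--Jacobi equation
\begin{equation}\label{eq:HJ}
f-\lambda Hf=h,\qquad Hf=-\langle\grad f,\grad\cE\rangle+\tfrac12\|\grad f\|^2,
\end{equation}
on a metric space $(E,d)$ with an energy $\cE:E\to(-\infty,+\infty]$. Formally, \eqref{eq:HJ} is the dynamic programming equation for the dynamics $\dot\rho=-\grad\cE(\rho)+\alpha$, with quadratic cost for the control $\alpha$ and reward $h$. The model case is an entropy on the Wasserstein space. There $\cE$ is infinite on a dense set, and $H$ has to be replaced by an upper and a lower bound acting on some class of test functions. A small class makes it easier to construct solutions, and a large class makes it easier to compare them.

\paragraph{Hamilton--Jacobi equations in infinite dimensional spaces}
In Banach and Hilbert spaces, Tataru \cite{Tat92} and Crandall and Lions \cite{CL94} treated singular drifts by applying Ekeland's principle with a distance built from the flow. Feng \cite{Fen06} approximated this distance by smoother functions. Another method, based on penalization by an energy with compact sublevel sets, is due to Feng and Kurtz \cite{FK06} and Feng and Katsoulakis \cite{FKa09}. For equations on metric spaces without singular drift we refer to \cite{AF14,GS15}. For such equations, with locally uniformly continuous data, several notions of solution are shown to be equivalent in \cite{LSZ21,Wir26}.

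The closest works are those of Conforti, Kraaij and Tonon. They consider a geodesic space on which $\cE$ has a gradient flow in the sense of the evolution variational inequality (EVI). In \cite{CKT21} they prove comparison for operators $\widetilde H_\dagger,\widetilde H_\ddagger$ whose test functions contain Tataru's distance. They assume an angle condition, and uniform continuity of the data on bounded sets of bounded energy. In \cite[Theorem 3.15]{CKT23} they show that weak regularizations of sub- and supersolutions for cylindrical operators $H_\dagger,H_\ddagger$ are sub- and supersolutions for $\widetilde H_\dagger,\widetilde H_\ddagger$. This requires a weak topology in which $h$ is continuous and energy sublevels within balls are compact. Comparison for $H_\dagger,H_\ddagger$ follows under all these hypotheses together \cite[Corollary 3.17]{CKT23}. With Tamanini, they obtain existence in the Wasserstein space \cite{CKTT24}.

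\paragraph{Contribution of this work and perspectives}
Our standing hypothesis is that $E$ is complete and that $\cE$ is densely defined, lower semicontinuous and quadratically bounded from below. The datum $h$ is any bounded continuous function. Let $Q_\dagger,Q_\ddagger$ be the bounds for $H$ on the functions $\pm\frac a2d^2(\cdot,\rho)$. We let $\widehat H_\dagger$ consist of all pairs $(f,g)$, subject to semicontinuity and one-sided bounds, for which $Q_\ddagger f\le g$ in the viscosity sense. The operator $\widehat H_\ddagger$ is defined symmetrically. We prove the following.
\begin{enumerate}[(1)]
\item Sub- and supersolutions for $H_\dagger,H_\ddagger$ are sub- and supersolutions for $\widehat H_\dagger,\widehat H_\ddagger$ (Theorem \ref{thm:transfer}). No flow, geodesics, compactness or regularization is involved.
\item In a length space with an EVI flow, these operators contain $\widetilde H_\dagger,\widetilde H_\ddagger$, and no further regular pair can be added to them. All four notions of solution coincide, so a single squared distance already determines the solutions (Theorem \ref{thm:maximal}). This contains \cite[Theorem 3.15]{CKT23} and adds the converse implication.
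\item Comparison for $H_\dagger,H_\ddagger$ holds under the standing hypothesis alone. It also holds for $Q_\dagger,Q_\ddagger$ if $\cE$ is bounded from below (Corollary \ref{cor:comparison}).
\item If $\cE$ is bounded from below, the equation for $Q_\dagger,Q_\ddagger$ is well posed for all $\lambda$ and $h$ if and only if $\cE$ is approximately $\kappa$-convex, where $\kappa$ is the constant appearing in the operators (Theorem \ref{thm:wellposed}).
\end{enumerate}
The main tool is a maximum principle, Proposition \ref{prop:max}. We prove it by applying the sub- and supersolution inequalities alternately, with geometrically decreasing step size. Several ingredients are borrowed. Penalizing with $\cE$ while rescaling one of the functions comes from \cite{FK06,FKa09}. Ekeland's principle is applied to a rescaled difference, without doubling variables, for eikonal equations in \cite{LSZ21,LSZ23}. Our length estimate is the usual one for minimizing movements \cite{AGS08}. Existence is proved by Ishii's version of Perron's method \cite{Ish87}.

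The proof uses that the nonlinearity in \eqref{eq:HJ} is quadratic. We do not treat other nonlinearities.

\paragraph{Organization}
Section \ref{sec:ideas} explains the method informally. Section \ref{sec:results} contains the definitions and results. The maximum principle is proved in Section \ref{sec:prep}, and the main results are derived in Section \ref{sec:proofs}. The appendices contain two auxiliary lemmas and a counterexample.

\section{Introduction to the method}\label{sec:ideas}

The discussion in this section is only motivation. The proofs use nothing from it except the notation.

\subsection{Bounds for a squared distance}
Fix $\kappa\in\R$ and write $\cD(\cE)=\{\cE<+\infty\}$. For $\rho\in\cD(\cE)$ set
\[
B_\rho(\pi):=\cE(\rho)-\cE(\pi)-\frac\kappa2d^2(\pi,\rho)\in[-\infty,+\infty).
\]
The EVI says that $B_\rho$ bounds the derivative of $\frac12d^2(\cdot,\rho)$ along the flow. As explained in \cite{CKT21}, this suggests for $a>0$ the bounds
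\[
H\big(\tfrac a2d^2(\cdot,\rho)\big)\le aB_\rho+\tfrac{a^2}2d^2(\cdot,\rho),\qquad
H\big(-\tfrac a2d^2(\cdot,\rho)\big)\ge -aB_\rho+\tfrac{a^2}2d^2(\cdot,\rho).
\]
Their right-hand sides make sense whether or not a flow exists.

\subsection{Alternating the two inequalities}
Suppose that $Hu\ge k$ and $Hv\le l$ when tested with squared distances. We want to show that $k\le l$ at approximate maximizers of $u-v$. If both inequalities could be used at one maximizer $(x,y)$ of $u(x)-v(y)-d^2(x,y)/2\tau$, the energies would cancel, because $B_y(x)+B_x(y)=-\kappa d^2(x,y)$. Such a pair need not exist. Moreover, the definition of solution gives information only along one maximizing sequence, which we cannot choose.

We therefore accept whichever points the definition supplies. Testing $u$ with centre $y$ gives a point $x'$, and testing $v$ with centre $x'$ gives a point $y'$. The term $\cE(x')$ cancels, and $\cE(y)-\cE(y')$ telescopes under iteration. The quadratic terms also telescope, up to an increment of the functional being maximized.

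\subsection{Reaching the diagonal}
Replacing $v$ by $\theta v$, with $\theta<1$, produces an additional gain proportional to $(d^2(y,x')+d^2(x',y'))/\tau$. Part of this gain pays for decreasing $\tau$ by a fixed factor at every step. The rest bounds the length of the sequence, which therefore converges to a point of the diagonal. If the sequence starts at an Ekeland point where $k-\theta l$ is too large, its limit violates Ekeland's inequality. The whole sequence stays close to one point, so uniform continuity is never needed.

\section{Assumptions and main results}\label{sec:results}

\subsection{Set-up}

\begin{assumption}[Metric and energy]\label{ass:basic}
The nonempty metric space $(E,d)$ is complete. The functional $\cE:E\to(-\infty,+\infty]$ is lower semicontinuous, $\cD(\cE)$ is dense, and $\cE\ge-c_1d^2(\cdot,\sigma)-c_2$ for some $\sigma\in E$ and $c_1,c_2\ge0$.
\end{assumption}

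This assumption is in force throughout. It imposes no relation between $\cE$ and $\kappa$. The local slope of a function $f$ at a point where it is finite is
\[
|\partial f|(\pi)=\limsup_{\pi'\to\pi}\frac{(f(\pi)-f(\pi'))^+}{d(\pi,\pi')},
\]
with value $0$ at isolated points. We write $\cD(I)$ for the set of $\pi\in\cD(\cE)$ with $|\partial\cE|(\pi)<\infty$. The next assumption is used only where stated.

\begin{assumption}[Length space and EVI]\label{ass:flow}
The space $E$ is a length space. For each $\pi\in E$ there is a continuous curve $(\pi(t))_{t\ge0}$, with $\pi(0)=\pi$ and $\pi(t)\in\cD(\cE)$ for $t>0$, such that
\begin{equation}\label{eq:EVI}
\frac12\frac{\dd^+}{\dd t}d^2(\pi(t),\rho)\le B_\rho(\pi(t))\qquad\text{for all }t\ge0,\ \rho\in\cD(\cE).
\end{equation}
Here $\dd^+/\dd t$ is the upper right derivative.
\end{assumption}

Both assumptions follow from Assumptions 3.3 and 3.7 of \cite{CKT23}; see Lemma A.1 there. Under Assumption \ref{ass:flow}, Tataru's distance is
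\[
d_T(\pi,\mu)=\inf_{t\ge0}\big\{t+e^{(\kappa\wedge0)t}d(\pi,\mu(t))\big\}.
\]
It satisfies
\begin{equation}\label{eq:dT}
\begin{gathered}
d_T(\pi,\nu)\le d_T(\pi,\mu)+d_T(\mu,\nu),\qquad |d_T(\pi,\mu)-d_T(\pi',\mu)|\le d(\pi,\pi'),\\
0\le d_T\le d,\qquad d_T(\pi(t),\pi)\le t.
\end{gathered}
\end{equation}
The triangle inequality is recalled in \cite[Appendix A.2]{CKT23}, and the other properties follow from the definition.

\subsection{Four collections of Hamiltonians}

We use a notation that treats solutions and test functions alike.

\begin{definition}\label{def:pairs}
A \emph{lower pair} $(u,k)$ consists of a function $u:E\to\R$ bounded from above and a function $k:E\to(-\infty,+\infty]$. It is \emph{regular} if $u$ is upper semicontinuous, $k$ is bounded from below on bounded sets, and
\[
x_n\to x,\quad u(x_n)\to u(x)\qquad\Longrightarrow\qquad\liminf_nk(x_n)\ge k(x).
\]
We call $(v,l)$ a (regular) \emph{upper pair} if $(-v,-l)$ is a (regular) lower pair. We write $(u,k)\tl(v,l)$ if there is a sequence $(x_n)$ with
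\[
(u-v)(x_n)\to\sup_E(u-v),\qquad\limsup_n\,(k-l)(x_n)\le0.
\]
When a set of pairs appears on either side of $\tl$, the relation is required for each of its elements. A function $f$ is \emph{coercive} if all the sets $\{|f|\le N\}$ are bounded.
\end{definition}

Along such a sequence, $k$ and $l$ are eventually finite. The relation fails exactly when, for some $\delta>0$, we have $k-l\ge\delta$ wherever $u-v\ge\sup(u-v)-\delta$. Adding constants to $u$ or $v$ does not affect it.

\begin{definition}\label{def:solution}
Let $\lambda>0$ and let $h$ be bounded. Let $A_\dagger$ be a set of upper pairs and $A_\ddagger$ a set of lower pairs. A bounded upper semicontinuous $u$ is a \emph{subsolution} of $f-\lambda A_\dagger f=h$ if $(u,\lambda^{-1}(u-h))\tl A_\dagger$. A bounded lower semicontinuous $v$ is a \emph{supersolution} of $f-\lambda A_\ddagger f=h$ if $A_\ddagger\tl(v,\lambda^{-1}(v-h))$. A \emph{solution} is a function that is both.
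\end{definition}

This is the notion of viscosity solution used in \cite{CKT23,CKTT24}. Given $a>0$, $\rho\in\cD(\cE)$ and a triple of functions $(\phi,D,S)$, put $P=a\,d(\cdot,\rho)$ and
\begin{equation}\label{eq:pairs}
\begin{aligned}
f^\dagger&=\tfrac a2d^2(\cdot,\rho)+\phi,&\qquad g^\dagger&=aB_\rho+D+\tfrac12P^2+PS+\tfrac12S^2,\\
f^\ddagger&=-f^\dagger,& g^\ddagger&=-aB_\rho-D+\tfrac12P^2-PS-\tfrac12S^2.
\end{aligned}
\end{equation}

\begin{definition}\label{def:operators}
In (1)--(3), the two operators consist of all pairs $(f^\dagger,g^\dagger)$, respectively $(f^\ddagger,g^\ddagger)$, of the indicated form.
\begin{enumerate}[(1)]
\item The \emph{quadratic} operators $Q_\dagger,Q_\ddagger$: here $\phi=D=S=0$.
\item The \emph{cylindrical} operators $H_\dagger,H_\ddagger$: here $\rho,\mu_1,\dots,\mu_p\in\cD(I)$, the function $\varphi:[0,\infty)^p\to\R$ is smooth with all $\partial_i\varphi>0$, and
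\[
\phi=\varphi\big(\tfrac12d^2(\cdot,\mu_1),\dots,\tfrac12d^2(\cdot,\mu_p)\big),\qquad D=\sum_i\partial_i\varphi\,B_{\mu_i},\qquad S=\sum_i\partial_i\varphi\,d(\cdot,\mu_i).
\]
The derivatives are evaluated at the same argument as $\varphi$.
\item The \emph{Tataru} operators $\widetilde H_\dagger,\widetilde H_\ddagger$, under Assumption \ref{ass:flow}: here $\phi=b\,d_T(\cdot,\mu)+c_0$ and $D=S=b$, with $b>0$, $c_0\in\R$ and $\mu\in E$.
\item The \emph{maximal} operators are
\begin{align*}
\widehat H_\dagger&=\{\text{regular upper pairs }(f,g)\ :\ Q_\ddagger\tl(f,g)\},\\
\widehat H_\ddagger&=\{\text{regular lower pairs }(f,g)\ :\ (f,g)\tl Q_\dagger\}.
\end{align*}
\end{enumerate}
\end{definition}

The operators in (1) are the candidates considered in \cite[Section 2.2]{CKT21}. Those in (2) and (3) are the operators of \cite[Definitions 3.10 and 3.13]{CKT23}.

\subsection{Main results}

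\begin{theorem}\label{thm:transfer}
Let Assumption \ref{ass:basic} hold, let $\lambda>0$ and let $h$ be bounded.
\begin{enumerate}[(a)]
\item If $h$ is upper semicontinuous, every subsolution of $f-\lambda H_\dagger f=h$ is a subsolution of $f-\lambda\widehat H_\dagger f=h$.
\item If $h$ is lower semicontinuous, every supersolution of $f-\lambda H_\ddagger f=h$ is a supersolution of $f-\lambda\widehat H_\ddagger f=h$.
\item If $H_\dagger,H_\ddagger$ are replaced by $Q_\dagger,Q_\ddagger$ in (a) and (b), the conclusions hold for all pairs $(f,g)$ in $\widehat H_\dagger$, respectively $\widehat H_\ddagger$, with $f$ coercive.
\end{enumerate}
\end{theorem}

When there is a flow, $H$ can be evaluated on any locally Lipschitz $f$. Set
\[
\underline Hf(\pi)=\liminf_{t\downarrow0}\frac{f(\pi(t))-f(\pi)}t+\frac12|\partial(-f)|^2(\pi),
\]
and define $\overline Hf$ in the same way with $\limsup$.

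\begin{theorem}\label{thm:maximal}
Let Assumptions \ref{ass:basic} and \ref{ass:flow} hold, and let $\lambda>0$.
\begin{enumerate}[(a)]
\item Let $f$ be locally Lipschitz. A regular upper pair $(f,g)$ with $g\ge\underline Hf$ belongs to $\widehat H_\dagger$. A regular lower pair $(f,g)$ with $g\le\overline Hf$ belongs to $\widehat H_\ddagger$.
\item We have $Q_\dagger\cup H_\dagger\cup\widetilde H_\dagger\subseteq\widehat H_\dagger$. For every bounded upper semicontinuous $h$, these four operators have the same subsolutions.
\item Let $(f,g)$ be a regular upper pair outside $\widehat H_\dagger$. Then there are a bounded upper semicontinuous $h$ and a subsolution for $H_\dagger$ with datum $h$ that is not a subsolution for $\{(f,g)\}$. If $g$ is upper semicontinuous, one can take $h\in C_b(E)$.
\end{enumerate}
Statements (b) and (c) also hold with $\ddagger$, supersolutions, lower pairs and lower semicontinuity.
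\end{theorem}

Under the hypotheses of \cite[Theorem 3.15]{CKT23}, the weak regularizations of cylindrical sub- and supersolutions are again cylindrical sub- and supersolutions \cite[Lemma 5.1]{CKT23}. Hence (b) contains that theorem, and it applies to the unregularized functions as well.

\begin{corollary}\label{cor:comparison}
Let Assumption \ref{ass:basic} hold, and let $\lambda>0$ and $h^\dagger,h^\ddagger\in C_b(E)$. If $u$ is a subsolution of $f-\lambda H_\dagger f=h^\dagger$ and $v$ is a supersolution of $f-\lambda H_\ddagger f=h^\ddagger$, then
\[
\sup_E(u-v)\le\sup_E(h^\dagger-h^\ddagger).
\]
If $\cE$ is bounded from below, the same holds with $Q_\dagger,Q_\ddagger$ in place of $H_\dagger,H_\ddagger$.
\end{corollary}

Appendix \ref{app:example} shows that the extra hypothesis in the last sentence cannot be dropped.

We use a sequential form of the approximate convexity of Muratori and Savar\'e \cite{MS20}. We call $\cE$ \emph{approximately $\kappa$-convex} if, for all $\rho,\gamma\in\cD(\cE)$ and $t\in(0,1)$, there are points $z_n$ with
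\begin{equation}\label{eq:convex}
\begin{gathered}
d(\rho,z_n)\to t\,d(\rho,\gamma),\qquad d(z_n,\gamma)\to(1-t)\,d(\rho,\gamma),\\
\limsup_n\cE(z_n)\le(1-t)\cE(\rho)+t\cE(\gamma)-\tfrac\kappa2t(1-t)d^2(\rho,\gamma).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:wellposed}
Let Assumption \ref{ass:basic} hold and let $\cE$ be bounded from below. The equations $f-\lambda Q_\dagger f=h$ and $f-\lambda Q_\ddagger f=h$ have a solution for every $\lambda>0$ and $h\in C_b(E)$ if and only if $\cE$ is approximately $\kappa$-convex. The solution is unique, and it is $1$-Lipschitz in $h$ for the supremum norm.
\end{theorem}

\begin{remark}
With $\kappa=0$, the theorem covers any proper lower semicontinuous convex function bounded from below on any Banach space, $E$ being the closure of its domain. EVI flows need not exist there, since gradient flows in normed spaces need not be contractive \cite{OS12}. In a smooth normed space, the drift encoded by $Q_\dagger,Q_\ddagger$ is $-D\cE(\grad f)$, which may differ from $-Df(\grad\cE)$. We claim no control interpretation in that case.
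\end{remark}

\section{Preparations for the proof of Theorem \ref{thm:transfer}}\label{sec:prep}

We use Ekeland's principle \cite{Eke74} in the following form. Let $K$ be a complete metric space, and let $w:K\to[-\infty,\infty)$ be upper semicontinuous and bounded from above. If $w(z_0)>-\infty$ and $\delta>0$, there is $z\in K$ with
\[
w(z)\ge w(z_0)+\delta d(z,z_0),\qquad w\le w(z)+\delta d(\cdot,z)\quad\text{on }K.
\]

\subsection{Reduction to coercive functions}

Let $\rho\in\cD(\cE)$. Apply Ekeland's principle to $-\cE$ on the closed unit ball around $\rho$, with $z_0=\rho$ and $\delta=j$. The resulting points $\rho_j$ satisfy $\cE(\rho_j)+jd(\rho_j,\rho)\le\cE(\rho)$, so they converge to $\rho$. For large $j$ they lie in the open ball and have slope at most $j$. By lower semicontinuity we obtain, for large $j$,
\begin{equation}\label{eq:dense}
\rho_j\in\cD(I),\qquad\rho_j\to\rho,\qquad\cE(\rho_j)\to\cE(\rho).
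\end{equation}
Fix $o\in\cD(I)$ and put $r=d(\cdot,o)$. Choose $C_0$ with $B_o+r^2\le C_0(1+r^2)$. A \emph{two-centre pair} is a pair \eqref{eq:pairs} with $\rho\in\cD(\cE)$ and $(\phi,D,S)=(\frac b2r^2,bB_o,br)$, where $b\ge0$. The case $b=0$ gives the quadratic pairs.

\begin{lemma}\label{lem:closure}
Let $h$ be bounded. A subsolution for $H_\dagger$ is a subsolution for all upper two-centre pairs, and in particular for $Q_\dagger$. Under Assumption \ref{ass:flow}, a subsolution for $\widetilde H_\dagger$ is a subsolution for $Q_\dagger$. The corresponding statements hold for supersolutions.
\end{lemma}

\begin{proof}
Let $u$ be the subsolution and put $k=\lambda^{-1}(u-h)$. Let $(f,g)$ be the pair with parameters $(a,b,\rho)$. Let $(f_j,g_j)\in H_\dagger$ have parameters $(a,b+1/j,\rho_j)$, with $\rho_j$ from \eqref{eq:dense}. Choose $\pi_j$ with
\[
(u-f_j)(\pi_j)\ge\sup(u-f_j)-1/j,\qquad k(\pi_j)\le g_j(\pi_j)+1/j.
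\]
Since $u$ is bounded, so is $(\pi_j)$. As $f_j\to f$ uniformly on bounded sets, $(\pi_j)$ is maximizing for $u-f$.

We can write $g_j=-(a+b+1/j)\cE+G_j$ and $g=-(a+b)\cE+G$, where on bounded sets $G$ is bounded and $G_j\to G$ uniformly. Since $k$ is bounded, $\cE(\pi_j)$ is bounded from above. It is bounded from below by Assumption \ref{ass:basic}. Thus $(g_j-g)(\pi_j)\to0$, and $(u,k)\tl(f,g)$.

For $\widetilde H_\dagger$, keep $\rho$ fixed and use $\phi=d_T(\cdot,\rho)/j$. For supersolutions, the inequalities and the sign of the coefficient of $\cE$ are both reversed. The same bounds on $\pi_j$ and $\cE(\pi_j)$ follow.
\end{proof}

\begin{lemma}\label{lem:confine}
Let $u$ and $v$ be a subsolution and a supersolution as in Theorem \ref{thm:transfer}(a) and (b), respectively. Put $k=\lambda^{-1}(u-h)$ and $l=\lambda^{-1}(v-h)$. For $b\in(0,1)$ define
\begin{align*}
u_b&=(1+b)\big(u-\tfrac b2r^2\big),&k_b&=(1+b)\big(k-C_0b(1+r^2)\big),\\
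v_b&=(1-b)\big(v+\tfrac b2r^2\big),&l_b&=(1-b)\big(l+C_0b(1+r^2)\big).
\end{align*}
Then $u_b$ and $v_b$ are coercive, $(u_b,k_b)\in\widehat H_\ddagger$ and $(v_b,l_b)\in\widehat H_\dagger$.
\end{lemma}

\begin{proof}
Coercivity is clear, and regularity follows from the semicontinuity of $h$. Since $bPr+\frac12b^2r^2\le\frac b2P^2+br^2$, the two-centre pairs with parameters $(a,b,\rho)$ satisfy
\begin{align*}
g^\dagger&\le aB_\rho+\tfrac{1+b}2P^2+C_0b(1+r^2),\\
g^\ddagger&\ge-aB_\rho+\tfrac{1-b}2P^2-C_0b(1+r^2).
\end{align*}
Let $(f,g)\in Q_\dagger$ have parameters $((1+b)a,\rho)$. Then
\[
u_b-f=(1+b)(u-f^\dagger),\qquad k_b-g\le(1+b)(k-g^\dagger).
\]
Similarly, for $(f,g)\in Q_\ddagger$ with parameters $((1-b)a,\rho)$,
\[
f-v_b=(1-b)(f^\ddagger-v),\qquad g-l_b\le(1-b)(g^\ddagger-l).
\]
The claim now follows from Lemma \ref{lem:closure}.
\end{proof}

\subsection{A maximum principle}

\begin{proposition}\label{prop:max}
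Let $(u,k)\in\widehat H_\ddagger$ and $(v,l)\in\widehat H_\dagger$. Suppose that one of the following holds:
\begin{enumerate}[(i)]
\item $u$ or $v$ is coercive;
\item $\cE$, $k$ and $-l$ are bounded from below.
\end{enumerate}
Then $(u,k)\tl(v,l)$.
\end{proposition}

We first fix the notation for the proof. Adding constants, assume that $u\le0\le v$. Put $M=\sup(u-v)\le0$, $R=1-M$, and
\[
\Omega=\big\{(x,y):u(x)-\tfrac12v(y)-\tfrac12d^2(x,y)\ge-2R-5\big\},\qquad K=\{z:(z,z)\in\Omega\}.
\]
These sets are closed, and in case (i) they are bounded. In both cases there is therefore $C\ge3$ such that
\begin{equation}\label{eq:C}
k(x)\ge-C,\qquad l(y)\le C,\qquad\cE(y)\ge-C\qquad\text{for }(x,y)\in\Omega.
\end{equation}
Take parameters
\[
0<c\le\frac14,\qquad0<\eps\le\frac cC,\qquad0<\tau\le\tau_*:=\frac{c^2}{9C+|\kappa|}.
\]
Note that $\tau_*$ does not depend on $\eps$. Set
\[
\theta=\frac1{1+4c},\qquad m=1+2c,\qquad\beta=\theta(1-\eps m),\qquad q=\frac1{1+\eps c/2}.
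\]
Then $\tau\le1$, $|\kappa|\tau\le c$, $\eps m\le c/2$, $\frac12\le\theta\le2\beta$ and $1-5c\le\beta\le1$. Finally, define
\begin{gather*}
L_\tau(x,y)=u(x)-\beta v(y)-\eps\cE(y)-\frac{d^2(x,y)}{2\tau},\\
w=u-\beta v-\eps\cE,\qquad\Gamma(x,y)=k(x)-\theta l(y).
\end{gather*}
On $\Omega$ we have $L_\tau\le1$ and $\Gamma\ge-2C$. The function $w$ is upper semicontinuous, and $w(z)=L_\tau(z,z)$.

\begin{lemma}[One step]\label{lem:step}
Let $(x,y)\in\Omega$ satisfy $L_\tau(x,y)\ge-R-1$. There is $(x',y')\in\Omega$ such that, with $s=d(y,x')+d(x',y')$,
\begin{equation}\label{eq:step}
L_{q\tau}(x',y')\ge L_\tau(x,y)+\eps\tau\big(\Gamma(x',y')-c\big)+\frac{\eps c}8\,\frac{s^2}\tau.
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=\eps c\tau/3$. Since $y\in\cD(\cE)$, we may test $(u,k)$ with the pair in $Q_\dagger$ having $a=1/\tau$ and $\rho=y$. We obtain $x'\in\cD(\cE)$ such that, with $A=d^2(x',y)/2\tau$,
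\begin{align}
u(x')-A&\ge u(x)-\frac{d^2(x,y)}{2\tau}-\eta,\label{eq:s1}\\
\tau k(x')&\le\cE(y)-\cE(x')+(1+c)A+\eta.\label{eq:s2}
\end{align}
Here we used $1-\kappa\tau\le1+c$. Next, test $(v,l)$ with the pair in $Q_\ddagger$ having $a=1/(\theta\tau)$ and $\rho=x'$. We obtain $y'\in\cD(\cE)$ such that, with $A'=d^2(x',y')/2\tau$,
\begin{align}
\Delta:=\theta v(y)+A-\theta v(y')-A'&\ge-\eta,\label{eq:s3}\\
\theta\tau l(y')&\ge\cE(y')-\cE(x')+(1+3c)A'-\eta.\label{eq:s4}
\end{align}
Here we used $\theta^{-1}+\kappa\tau\ge1+3c$. All terms in these four inequalities are finite.

By \eqref{eq:s1}, \eqref{eq:s3}, $\theta\le2\beta$ and $u\le0\le v$,
\begin{align*}
u(x')-\theta v(y')-A'&\ge u(x)-\theta v(y)-\frac{d^2(x,y)}{2\tau}-2\eta\\
&\ge2\big(L_\tau(x,y)+\eps\cE(y)\big)-2\eta\ge-2R-5.
\end{align*}
As $\theta\ge\frac12$ and $\tau\le1$, this shows that $(x',y')\in\Omega$.

Subtracting \eqref{eq:s4} from \eqref{eq:s2} gives
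\[
\cE(y)-\cE(y')+m(A-A')\ge\tau\Gamma(x',y')+c(A+A')-2\eta.
\]
By the definition of $\beta$,
\begin{align*}
L_\tau(x',y')-L_\tau(x',y)&=(1-\eps m)\Delta+\eps\big[\cE(y)-\cE(y')+m(A-A')\big]\\
&\ge\eps\tau\Gamma(x',y')+\eps c(A+A')-2\eta.
\end{align*}
Moreover, $L_\tau(x',y)\ge L_\tau(x,y)-\eta$ by \eqref{eq:s1}, and $L_{q\tau}(x',y')=L_\tau(x',y')-\frac{\eps c}2A'$. Hence
\[
L_{q\tau}(x',y')\ge L_\tau(x,y)+\eps\tau\Gamma(x',y')+\frac{\eps c}2(A+A')-3\eta.
\]
Since $A+A'\ge s^2/4\tau$, we obtain \eqref{eq:step}.
\end{proof}

\begin{lemma}[Iteration]\label{lem:chain}
Let $0<\tau_0\le\tau_*$, and let $(x_0,y_0)\in\Omega$ satisfy $L_{\tau_0}(x_0,y_0)\ge-R$. Put $\tau_n=q^n\tau_0$. Then Lemma \ref{lem:step} can be iterated indefinitely, giving pairs $(x_n,y_n)\in\Omega$. With $L_n=L_{\tau_n}(x_n,y_n)$ and $s_n=d(y_n,x_{n+1})+d(x_{n+1},y_{n+1})$, we have
\begin{equation}\label{eq:chain}
L_n\ge L_0-\frac{9C\tau_0}c,\qquad\sum_{n\ge0}s_n\le\frac{\sqrt{24(R+2)\tau_0}}{\eps c}.
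\end{equation}
The sequences $(x_n)$ and $(y_n)$ have a common limit $z'\in K$, and $w(z')\ge\limsup_nL_n$.
\end{lemma}

\begin{proof}
We have $\sum_n\tau_n\le3\tau_0/(\eps c)$, and $\Gamma-c\ge-3C$ on $\Omega$. If $n$ steps have been performed, summing \eqref{eq:step} gives
\[
L_n\ge L_0-\frac{9C\tau_0}c+\frac{\eps c}8\sum_{j<n}\frac{s_j^2}{\tau_j}.
\]
Since $9C\tau_0/c\le c$, we have $L_n\ge-R-1$, and the next step is possible. Since $L_n\le1$, we also get $\sum_js_j^2/\tau_j\le8(R+2)/(\eps c)$. The Cauchy--Schwarz inequality gives the second estimate in \eqref{eq:chain}. The remaining claims follow from completeness, the closedness of $\Omega$, and the upper semicontinuity of $u$, $-v$ and $-\cE$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:max}]
Fix $c\in(0,\frac14]$. We proceed in three steps.

\smallskip
\emph{Step 1: for a suitable $\eps$, there is $z_0\in K$ with $w(z_0)\ge M-3c$.}
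Choose $x_0$ with $(u-v)(x_0)>M-c$. Let $\gamma\in\cD(\cE)$ and $\eta>0$. Testing $(v,l)$ with $a=2/\tau_*$ and $\rho=\gamma$ gives $y_0\in\cD(\cE)$ with
\[
v(y_0)+\frac{d^2(y_0,\gamma)}{\tau_*}\le v(x_0)+\frac{d^2(x_0,\gamma)}{\tau_*}+\eta.
\]
By the triangle inequality,
\[
v(y_0)+\frac{d^2(x_0,y_0)}{2\tau_*}\le v(x_0)+\frac{2d^2(x_0,\gamma)}{\tau_*}+\eta.
\]
As $\cD(\cE)$ is dense, we can choose $\gamma$ and $\eta$ so that
\[
u(x_0)-v(y_0)-\frac{d^2(x_0,y_0)}{2\tau_*}>M-c.
\]
In particular $(x_0,y_0)\in\Omega$. Now fix $\eps\in(0,c/C]$ with $\eps\cE(y_0)\le c$. Then $L_{\tau_*}(x_0,y_0)\ge M-2c\ge-R$. The limit point in Lemma \ref{lem:chain}, with $\tau_0=\tau_*$, is the required $z_0$.

\smallskip
\emph{Step 2: the inequality at an Ekeland point.}
Ekeland's principle gives $z\in K$ with
\begin{equation}\label{eq:ekeland}
w(z)\ge M-3c\ge-R,\qquad w\le w(z)+\frac{\eps c}2d(\cdot,z)\quad\text{on }K.
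\end{equation}
We claim that $\Gamma(z,z)\le2c$. Suppose not. Keeping $c$, $\eps$ and $z$ fixed, choose for each $\tau_0\in(0,\tau_*]$ a sequence as in Lemma \ref{lem:chain} starting at $(z,z)$. If $\tau_0$ is small enough, then
\begin{equation}\label{eq:uniform}
\Gamma(x_n,y_n)\ge2c\qquad\text{for all }n\ge1.
\end{equation}
Indeed, otherwise there are values $\tau_0^j\to0$ and pairs $(x^j,y^j)$ in the corresponding sequences with $\Gamma(x^j,y^j)<2c$. By \eqref{eq:chain}, both $x^j$ and $y^j$ converge to $z$, and
\[
\liminf_j\big[u(x^j)-\beta v(y^j)-\eps\cE(y^j)\big]\ge w(z).
\]
Each of the three terms in brackets is upper semicontinuous and finite at $z$. Hence each converges to its value at $z$. Regularity of the two pairs now gives $\liminf_j\Gamma(x^j,y^j)\ge\Gamma(z,z)>2c$, a contradiction.

Fix $\tau_0$ for which \eqref{eq:uniform} holds. By \eqref{eq:step} and the inequality $\tau/2+s^2/8\tau\ge s/2$,
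\[
L_{n+1}-L_n\ge\eps c\Big(\tau_n+\frac{s_n^2}{8\tau_n}\Big)\ge\frac{\eps c}2(\tau_n+s_n).
\]
Summing over $n$, we find that the limit point $z'\in K$ satisfies
\[
w(z')\ge w(z)+\frac{\eps c}2\big(\tau_0+d(z,z')\big).
\]
This contradicts \eqref{eq:ekeland} and proves the claim.

\smallskip
\emph{Step 3: conclusion.}
Since $z\in K$, we have $v(z)\le4R+10$. Using \eqref{eq:C}, we obtain
\begin{align*}
(u-v)(z)&=w(z)+\eps\cE(z)-(1-\beta)v(z)\ge M-4c-5c(4R+10),\\
(k-l)(z)&=\theta^{-1}\Gamma(z,z)-4c\,k(z)\le4c(1+C).
\end{align*}
The constants $R$ and $C$ do not depend on $c$. Letting $c\downarrow0$ gives the required sequence.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{From $H_\dagger$ to $\widehat H_\dagger$}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Let $u$ be a subsolution for $Q_\dagger$, and put $k=\lambda^{-1}(u-h)$. The pair $(u,k)$ is regular because $h$ is bounded and upper semicontinuous. So $(u,k)\in\widehat H_\ddagger$. Likewise, a supersolution for $Q_\ddagger$ gives an element of $\widehat H_\dagger$. Thus (c) follows from Proposition \ref{prop:max}(i).

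For (a), let $(f,g)\in\widehat H_\dagger$ and $M=\sup(u-f)$. By Lemma \ref{lem:confine} and Proposition \ref{prop:max}(i), for each $b\in(0,1)$ there is $z_b$ with
\[
(u_b-f)(z_b)\ge\sup(u_b-f)-b,\qquad(k_b-g)(z_b)\le b.
\]
Since $u_b\to u$ pointwise, $\liminf_{b\downarrow0}(u_b-f)(z_b)\ge M$. On the other hand,
\[
(u_b-f)(z_b)\le(u-f)(z_b)-\tfrac b2r^2(z_b)+b\|u\|_\infty.
\]
It follows that $(u-f)(z_b)\to M$ and $br^2(z_b)\to0$. As $k$ is bounded, $(k_b-k)(z_b)\to0$. Therefore $(u,k)\tl(f,g)$.

For (b), let $(f,g)\in\widehat H_\ddagger$. We have $(f,g)\tl(v_b,l_b)$ and
\[
f-v_b\le f-v-\tfrac{b(1-b)}2r^2+b\|v\|_\infty.
\]
Choosing $z_b$ in the same way, we get $(f-v)(z_b)\to\sup(f-v)$ and $br^2(z_b)\to0$. Hence $(l_b-l)(z_b)\to0$, and $(f,g)\tl(v,l)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:comparison}]
Put $k=\lambda^{-1}(u-h^\dagger)$ and $l=\lambda^{-1}(v-h^\ddagger)$. In the cylindrical case, Lemma \ref{lem:closure} gives $(v,l)\in\widehat H_\dagger$, so $(u,k)\tl(v,l)$ by Theorem \ref{thm:transfer}(a). In the quadratic case, the same relation follows from Proposition \ref{prop:max}(ii). It remains to evaluate the identity $u-v=\lambda(k-l)+h^\dagger-h^\ddagger$ along the resulting sequence.
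\end{proof}

\subsection{Equivalence and maximality}

\begin{proof}[Proof of Theorem \ref{thm:maximal}]
In a length space, moving along almost shortest curves towards $\rho$ shows that
\begin{equation}\label{eq:slope}
\big|\partial\big(\tfrac12d^2(\cdot,\rho)\big)\big|(\pi)=d(\pi,\rho).
\end{equation}

\emph{Proof of (a).}
Let $(f^\dagger,g^\dagger)$ and $(f^\ddagger,g^\ddagger)$ be the quadratic pairs with parameters $(a,\rho)$. Suppose first that $(f,g)$ is an upper pair with $g\ge\underline Hf$. Lemma \ref{lem:tataru}, applied to $f-f^\ddagger$, gives a maximizing sequence $(y_n)$ for $f^\ddagger-f$ such that
\[
f(y)-f(y_n)\ge\tfrac a2\big[d^2(y_n,\rho)-d^2(y,\rho)\big]-\tfrac1nd_T(y,y_n)\qquad\text{for all }y.
\]
The sequence is bounded because $f$ is bounded from below. From \eqref{eq:EVI}, \eqref{eq:dT} and \eqref{eq:slope} we obtain
\[
\liminf_{t\downarrow0}\frac{f(y_n(t))-f(y_n)}t\ge-aB_\rho(y_n)-\frac1n,\qquad|\partial(-f)|(y_n)\ge P(y_n)-\frac1n.
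\]
Consequently $g(y_n)\ge g^\ddagger(y_n)-(1+P(y_n))/n$. This proves $(f^\ddagger,g^\ddagger)\tl(f,g)$.

If $(f,g)$ is a lower pair with $g\le\overline Hf$, apply Lemma \ref{lem:tataru} to $f^\dagger-f$. We get a bounded maximizing sequence for $f-f^\dagger$ with
\[
f(y)-f(y_n)\le\tfrac a2\big[d^2(y,\rho)-d^2(y_n,\rho)\big]+\tfrac1nd_T(y,y_n)\qquad\text{for all }y.
\]
Hence $g(y_n)\le aB_\rho(y_n)+\frac1n+\frac12(P(y_n)+\frac1n)^2$, and $(f,g)\tl(f^\dagger,g^\dagger)$.

\smallskip
\emph{Proof of (b).}
Every triple in Definition \ref{def:operators}(1)--(3) satisfies
\[
\limsup_{t\downarrow0}\frac{\phi(\pi(t))-\phi(\pi)}t\le D(\pi),\qquad\limsup_{\pi'\to\pi}\frac{|\phi(\pi')-\phi(\pi)|}{d(\pi',\pi)}\le S(\pi).
\]
In the cylindrical case this follows from \eqref{eq:EVI}, the chain rule and $\partial_i\varphi>0$. In the Tataru case it follows from \eqref{eq:dT}. Together with \eqref{eq:EVI} and \eqref{eq:slope}, these bounds give
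\begin{align*}
\overline Hf^\dagger&\le aB_\rho+D+\tfrac12(P+S)^2=g^\dagger,\\
\underline Hf^\ddagger&\ge-aB_\rho-D+\tfrac12\big((P-S)^+\big)^2\ge g^\ddagger.
\end{align*}
The function $f^\dagger$ is locally Lipschitz, bounded from below and coercive. Both $-g^\dagger$ and $g^\ddagger$ have the form $G_1\cE+G_2$, where $G_1>0$ and $G_2$ are continuous and bounded on bounded sets. The pairs are therefore regular, and (a) gives the inclusions.

A subsolution for $Q_\dagger$ is now a subsolution for $H_\dagger$ by Theorem \ref{thm:transfer}(c). A subsolution for $H_\dagger$ is one for $\widehat H_\dagger$ by Theorem \ref{thm:transfer}(a). A subsolution for $\widehat H_\dagger$ is one for $\widetilde H_\dagger$ by inclusion. Lemma \ref{lem:closure} closes the circle. The same four implications hold for supersolutions.

\smallskip
\emph{Proof of (c).}
There are $(f^\ddagger,g^\ddagger)\in Q_\ddagger$ and $\delta>0$ such that $g+\delta\le g^\ddagger$ on
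\[
F=\{f^\ddagger-f\ge M-\delta\},\qquad\text{where }M=\sup(f^\ddagger-f).
\]
The set $F$ is closed and bounded. Choose $N>0$ with $-N-\inf f<M-\delta$, and put $u=f^\ddagger\vee(-N)\in C_b(E)$. Then $f^\ddagger>-N$ on $F$. Moreover, $\sup(u-f)=M$ and $\{u-f\ge M-\delta\}=F$.

Choose a real number $N'\ge\sup_Fg+\delta$. Let $k_1$ be the minimum of three functions: the constant $N'$, the function $g^\ddagger$ on $\{f^\ddagger\ge-N\}$, and the function $0$ on $\{f^\ddagger\le-N\}$. The last two are extended by $+\infty$ outside these closed sets. Then $k_1$ is bounded and lower semicontinuous, and $k_1\ge g+\delta$ on $F$.

In general, take $k=k_1$. If $g$ is upper semicontinuous, let $k_0$ equal $(g+\delta)\vee\inf k_1$ on $F$ and $\inf k_1$ elsewhere. Then $k_0\le k_1$, and $k_0$ is upper semicontinuous. On a metric space, a continuous function can be inserted between an upper semicontinuous real function and a lower semicontinuous one above it \cite{Ton52}. In this case we take a continuous $k$ with $k_0\le k\le k_1$.

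The datum $h=u-\lambda k$ has the required regularity. Since $k\ge g+\delta$ on $F$, the relation $(u,k)\tl(f,g)$ fails. By (b), it remains to show that $(u,k)\tl(f^\dagger,g^\dagger)$ for each pair in $Q_\dagger$. Note that
\[
\sup(u-f^\dagger)=\max\{\sup(f^\ddagger-f^\dagger),-N\}.
\]
Suppose that $\sup(f^\ddagger-f^\dagger)>-N$. The inclusion $Q_\dagger\subseteq\widehat H_\dagger$ gives a sequence realizing $(f^\ddagger,g^\ddagger)\tl(f^\dagger,g^\dagger)$. Along it we eventually have $f^\ddagger>-N$, so $u=f^\ddagger$ and $k\le g^\ddagger$, as required. Otherwise, the centre $\rho$ of $f^\dagger$ maximizes $u-f^\dagger$ and satisfies $f^\ddagger(\rho)\le-N$. Then $k(\rho)\le0=g^\dagger(\rho)$.

For a lower pair, apply this construction to its negative, with $-Q_\dagger$ and $-Q_\ddagger$ in place of $Q_\ddagger$ and $Q_\dagger$. This is permitted because we used only three properties of the second components: their semicontinuity and local bounds, their vanishing at the centres, and the relation $Q_\ddagger\tl Q_\dagger$. All three are preserved by this change.
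\end{proof}

\subsection{Existence for the quadratic operators}

\begin{proof}[Proof of Theorem \ref{thm:wellposed}]
Uniqueness and the dependence on $h$ follow from Corollary \ref{cor:comparison}. By Lemma \ref{lem:convex}, it suffices to show that solutions exist for all $\lambda$ and $h$ if and only if $Q_\ddagger\tl Q_\dagger$.

\smallskip
\emph{Sufficiency.}
We begin with an observation. Let $(f,g)\in Q_\dagger$, let $W$ be bounded, and let $u_j\le W$ be subsolutions with $\sup(u_j-f)\to\sup(W-f)$. Then $W$ satisfies the subsolution condition for $(f,g)$. Indeed, choose $\pi_j$ satisfying the two conditions for $u_j$ up to $1/j$. Then $(\pi_j)$ is maximizing for $W-f$, and $(W-u_j)(\pi_j)\to0$.

Evaluating at the centres shows that the constants $\inf h$ and $\sup h$ are a subsolution and a supersolution. Let $U$ be the upper semicontinuous envelope of the supremum of all subsolutions. It is bounded by Corollary \ref{cor:comparison}. Test functions are continuous, so taking the envelope does not change the suprema in the observation. Hence $U$ is the largest subsolution.

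Let $V$ be the lower semicontinuous envelope of $U$. Suppose that $V$ fails the supersolution condition for some $(f^\ddagger,g^\ddagger)\in Q_\ddagger$. Then there are $\delta>0$ and a function $\psi$, differing from $f^\ddagger$ by a constant, such that
\[
\sup(\psi-U)=\sup(\psi-V)=\delta,\qquad\psi\le V+\delta\le\lambda g^\ddagger+h\quad\text{on }\{\psi>V\}.
\]
The function $W=U\vee\psi$ is bounded, upper semicontinuous and different from $U$. We show that it is a subsolution. Let $(f^\dagger,g^\dagger)\in Q_\dagger$. If $\sup(W-f^\dagger)=\sup(U-f^\dagger)$, the observation applies. Otherwise, take $(z_n)$ realizing $(f^\ddagger,g^\ddagger)\tl(f^\dagger,g^\dagger)$. This sequence is maximizing for $W-f^\dagger$, and eventually $\psi(z_n)>U(z_n)\ge V(z_n)$. Therefore
\[
W(z_n)=\psi(z_n)\le\lambda g^\ddagger(z_n)+h(z_n)\le\lambda g^\dagger(z_n)+h(z_n)+o(1).
\]
So $W$ is a subsolution, which contradicts the maximality of $U$. Thus $V$ is a supersolution. Comparison gives $U\le V$, and $U=V$ is a solution.

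\smallskip
\emph{Necessity.}
Suppose that $(f^\ddagger,g^\ddagger)\tl(f^\dagger,g^\dagger)$ fails for two quadratic pairs. Put $M=\sup(f^\ddagger-f^\dagger)$ and $G=f^\dagger-f^\ddagger+M\ge0$. For some $\delta>0$ we have $g^\dagger-g^\ddagger\le-\delta$ on $\{G\le\delta\}$.

The functions $g^\dagger$ and $-g^\ddagger$ are bounded from above by a multiple of $1+r^2$. On $\{G>\delta\}$, the function $G$ is bounded from below by a positive multiple of $1+r^2$. Hence, for small $\lambda>0$,
\[
f^\ddagger-\lambda g^\ddagger\le f^\dagger-\lambda g^\dagger+M-\lambda\delta\qquad\text{on }E.
\]
For small $\lambda$, the left side is upper semicontinuous and bounded from above, and the right side is lower semicontinuous and bounded from below. Truncate the left side from below and the right side from above by sufficiently large constants. The insertion theorem then gives $h\in C_b(E)$ between the two sides.

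Suppose that $u$ is a solution for this $\lambda$ and $h$. Testing with the two pairs gives
\begin{align*}
\sup(u-f^\dagger)&\le\sup(h+\lambda g^\dagger-f^\dagger)\le M-\lambda\delta,\\
\sup(f^\ddagger-u)&\le\sup(f^\ddagger-\lambda g^\ddagger-h)\le0.
\end{align*}
Adding these inequalities yields $M\le M-\lambda\delta$, which is impossible.
\end{proof}

\appendix

\section{Ekeland's principle with Tataru's distance}

The following principle is due to Tataru \cite{Tat92}; see also \cite{CL94,CKT21}. We include a proof of the form that we use.

\begin{lemma}\label{lem:tataru}
Let Assumptions \ref{ass:basic} and \ref{ass:flow} hold. Let $F:E\to\R$ be lower semicontinuous and bounded from below, and let $\delta>0$. There is $\bar y$ with $F(\bar y)\le\inf F+\delta$ and $F\ge F(\bar y)-\delta d_T(\cdot,\bar y)$.
\end{lemma}

\begin{proof}
Choose $y_0$ with $F(y_0)\le\inf F+\delta$. Given $y_n$, put
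\[
Z_n=\{y:F(y)+\delta d_T(y,y_n)\le F(y_n)\},
\]
and choose $y_{n+1}\in Z_n$ with $F(y_{n+1})<\inf_{Z_n}F+\delta2^{-n}$. By \eqref{eq:dT}, the sets $Z_n$ are closed and decreasing, and $d_T(\cdot,y_{n+1})<2^{-n}$ on $Z_{n+1}$. Thus $Z_{n+1}$ lies within distance $e^{|\kappa|}2^{-n}$ of the compact set $\{y_{n+1}(t):0\le t\le1\}$. The sequence $(y_n)$ is therefore totally bounded, and it has a cluster point $\bar y\in\bigcap_nZ_n$.

Suppose that $F(y)+\delta d_T(y,\bar y)<F(\bar y)$ for some $y$. Then $y\in Z_n$ for all $n$, by the triangle inequality. Hence $F(y)\ge F(y_{n+1})-\delta2^{-n}\ge F(\bar y)-\delta2^{-n}$ for all $n$, a contradiction.
\end{proof}

\section{Approximate convexity and the quadratic operators}

\begin{lemma}\label{lem:convex}
Under Assumption \ref{ass:basic}, we have $Q_\ddagger\tl Q_\dagger$ if and only if $\cE$ is approximately $\kappa$-convex.
\end{lemma}

\begin{proof}
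Fix $\rho,\gamma\in\cD(\cE)$ and put $d_0=d(\rho,\gamma)$. For $s>0$ set
\[
t=\frac s{1+s},\qquad\omega(s)=\inf_{z\in E}\big\{d^2(z,\rho)+s\,d^2(z,\gamma)\big\}.
\]
The function $\omega$ is concave, and $td_0^2\le\omega(s)\le d_0^2$. Consider the lower pair with parameters $(sa,\gamma)$ and the upper pair with parameters $(a,\rho)$. They are related by $\tl$ exactly when some minimizing sequence for $\omega(s)$ satisfies
\begin{equation}\label{eq:consistent}
\liminf_n\Big\{B_\rho(z_n)+sB_\gamma(z_n)+\frac a2\big[d^2(z_n,\rho)-s^2d^2(z_n,\gamma)\big]\Big\}\ge0.
\end{equation}
Suppose that the distances converge as in \eqref{eq:convex}. Then $(z_n)$ is minimizing, and the expression in braces equals
\[
(1+s)\big[(1-t)\cE(\rho)+t\cE(\gamma)-\tfrac\kappa2t(1-t)d_0^2-\cE(z_n)\big]+o(1).
\]
So approximate convexity implies $Q_\ddagger\tl Q_\dagger$.

For the converse, it suffices to show that the distances converge as in \eqref{eq:convex} along every minimizing sequence. Any cluster point of $d^2(z_n,\gamma)$ along such a sequence is a supergradient of $\omega$ at $s$. If $\omega$ is differentiable at $s$, it follows that
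\begin{equation}\label{eq:limits}
d^2(z_n,\gamma)\to\omega'(s),\qquad d^2(z_n,\rho)\to\omega(s)-s\omega'(s).
\end{equation}
The functions $B_\rho$ and $B_\gamma$ are bounded from above on bounded sets. Letting $a\to\infty$ in \eqref{eq:consistent} therefore gives $\omega(s)\ge s(1+s)\omega'(s)$. Exchanging the roles of the two pairs changes the sign of the square bracket in \eqref{eq:consistent} and gives the reverse inequality.

The locally Lipschitz function $(1+s)\omega(s)/s$ is thus constant. Letting $s\to\infty$ shows that the constant is $d_0^2$. Hence $\omega$ is differentiable everywhere, and the limits in \eqref{eq:limits} are $(1-t)^2d_0^2$ and $t^2d_0^2$.
\end{proof}

\section{Quadratic test functions and energies unbounded from below}\label{app:example}

Let $E=\R^2$ with the maximum norm, and let $\cE(x)=x_2$ and $\kappa=0$. Assumption \ref{ass:basic} holds and $\cE$ is convex. Let $w\in C^1(\R)$ be bounded, and regard it as a function of $x_1$.

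Given $a>0$ and $\rho\in E$, let $\xi$ maximize $w(\xi)-\frac a2(\xi-\rho_1)^2$, and put $x=(\xi,\rho_2-|\xi-\rho_1|)$. Then $x$ maximizes $w-\frac a2d^2(\cdot,\rho)$, and
\[
g^\dagger(x)=|w'(\xi)|+\tfrac12w'(\xi)^2.
\]
If instead $\xi$ minimizes $w(\xi)+\frac a2(\xi-\rho_1)^2$, the same formula for $x$ gives a minimizer of $w+\frac a2d^2(\cdot,\rho)$, with
\[
g^\ddagger(x)=-|w'(\xi)|+\tfrac12w'(\xi)^2.
\]
So $w$ is a solution for $Q_\dagger,Q_\ddagger$ with datum $h=h(x_1)$ whenever
\[
\big|w-\tfrac\lambda2(w')^2-h\big|\le\lambda|w'|.
\]
Take $w_0=\arctan$ and $h=w_0-\frac\lambda2(w_0')^2$. The condition holds for $w_0+\chi$ whenever $\chi$ is supported in $[-1,1]$ and sufficiently small in $C^1$. Thus solutions are not unique. Under Assumption \ref{ass:basic} alone, one can therefore remove neither the lower bound in the last statement of Corollary \ref{cor:comparison} nor the coercivity in Theorem \ref{thm:transfer}(c).

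\begin{thebibliography}{CKTT24}

\bibitem[AF14]{AF14} L. Ambrosio and J. Feng. On a class of first order Hamilton--Jacobi equations in metric spaces. \emph{J. Differential Equations} 256 (2014).

\bibitem[AGS08]{AGS08} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient flows in metric spaces and in the space of probability measures}. 2nd ed., Birkh\"auser, 2008.

\bibitem[CKT21]{CKT21} G. Conforti, R. C. Kraaij and D. Tonon. Hamilton--Jacobi equations for controlled gradient flows: the comparison principle. \emph{J. Funct. Anal.} 284 (2023). arXiv:2111.13258.

\bibitem[CKT23]{CKT23} G. Conforti, R. C. Kraaij and D. Tonon. Hamilton--Jacobi equations for controlled gradient flows: cylindrical test functions. arXiv:2302.06571.

\bibitem[CKTT24]{CKTT24} G. Conforti, R. C. Kraaij, L. Tamanini and D. Tonon. Hamilton--Jacobi equations for Wasserstein controlled gradient flows: existence of viscosity solutions. arXiv:2401.02240.

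\bibitem[CL94]{CL94} M. G. Crandall and P.-L. Lions. Hamilton--Jacobi equations in infinite dimensions. VI. Nonlinear $A$ and Tataru's method refined. In \emph{Evolution equations, control theory, and biomathematics}, Dekker, 1994.

\bibitem[Eke74]{Eke74} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47 (1974).

\bibitem[Fen06]{Fen06} J. Feng. Large deviation for diffusions and Hamilton--Jacobi equation in Hilbert spaces. \emph{Ann. Probab.} 34 (2006).

\bibitem[FK06]{FK06} J. Feng and T. G. Kurtz. \emph{Large deviations for stochastic processes}. American Mathematical Society, 2006.

\bibitem[FKa09]{FKa09} J. Feng and M. Katsoulakis. A comparison principle for Hamilton--Jacobi equations related to controlled gradient flows in infinite dimensions. \emph{Arch. Ration. Mech. Anal.} 192 (2009).

\bibitem[GS15]{GS15} W. Gangbo and A. \'Swi\k{e}ch. Metric viscosity solutions of Hamilton--Jacobi equations depending on local slopes. \emph{Calc. Var. Partial Differential Equations} 54 (2015).

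\bibitem[Ish87]{Ish87} H. Ishii. Perron's method for Hamilton--Jacobi equations. \emph{Duke Math. J.} 55 (1987).

\bibitem[LSZ21]{LSZ21} Q. Liu, N. Shanmugalingam and X. Zhou. Equivalence of solutions of eikonal equation in metric spaces. \emph{J. Differential Equations} 272 (2021).

\bibitem[LSZ23]{LSZ23} Q. Liu, N. Shanmugalingam and X. Zhou. Discontinuous eikonal equations in metric measure spaces. arXiv:2308.06872.

\bibitem[MS20]{MS20} M. Muratori and G. Savar\'e. Gradient flows and Evolution Variational Inequalities in metric spaces. I: Structural properties. \emph{J. Funct. Anal.} 278 (2020).

\bibitem[OS12]{OS12} S. Ohta and K.-T. Sturm. Non-contraction of heat flow on Minkowski spaces. \emph{Arch. Ration. Mech. Anal.} 204 (2012).

\bibitem[Tat92]{Tat92} D. Tataru. Viscosity solutions of Hamilton--Jacobi equations with unbounded nonlinear terms. \emph{J. Math. Anal. Appl.} 163 (1992).

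\bibitem[Ton52]{Ton52} H. Tong. Some characterizations of normal and perfectly normal spaces. \emph{Duke Math. J.} 19 (1952).

\bibitem[Wir26]{Wir26} M. B. P. Wiranata. Local equivalence of solutions to time-dependent Hamilton--Jacobi equations in metric spaces. arXiv:2612.32624.

\end{thebibliography}

\end{document}
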